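# Random projections for sparse dictionary learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random projection to $O(\log k)$ dimensions approximately preserves the cost of every $k$-means clustering. Sparse dictionary learning generalizes $k$-means by letting each point combine $r$ of $k$ learned atoms. For $r\ge2$, the best known target dimension has been linear in $k$. We determine the optimal dimension in three settings, up to polylogarithmic factors and independently of the number of points. For additive error $\varepsilon\|X\|_F$, it is $\sqrt{kr}/\varepsilon^2$ when $r\geq3$, but only polylogarithmic in $k$ when $r=2$. For relative error on data whose eigenvalues decay as $i^{-\alpha}$, it is $(rk^\alpha)^{1/(\alpha+1)}/\varepsilon^2$ when $r\ge3$, and $k^{1-1/\alpha}/\varepsilon^2$ when $r=2$. For relative error on arbitrary data, the known bound $k/\varepsilon^2$ is optimal for every $r\ge2$. Gaussian matrices attain the upper bounds, and the lower bounds hold for every data-oblivious linear map.

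## 1 Introduction

Sparse dictionary learning is a basic tool of signal processing and representation learning (Olshausen and Field, 1997; Aharon et al., 2006). The input is a matrix $X\in\mathbb R^{n\times d}$ whose rows are data points. One looks for a *dictionary* $D\in\mathbb R^{k\times d}$, whose rows are called atoms, and a *code* $A\in\mathbb R^{n\times k}$ with at most $r$ nonzero entries per row, such that $X\approx AD$. Given the code, the dictionary is found by least squares. The task is therefore to minimize
$$
\operatorname{cost}(X,A)=\min_D\|X-AD\|_F \tag{1}
$$
over codes. Further restrictions on the code give $k$-means, additive quantization (Babenko and Lempitsky, 2014), and top-$r$ sparse autoencoders with a linear decoder (Makhzani and Frey, 2014).

When $d$ is large, one would like to replace $X$ by $XG$, where $G$ is a random $d\times t$ matrix drawn without looking at the data. We say that $G$ has *relative error* $\varepsilon$ if
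$$
|\operatorname{cost}(XG,A)-\operatorname{cost}(X,A)|\le\varepsilon\operatorname{cost}(X,A)\qquad\text{for all codes }A,
$$
and *additive error* $\varepsilon$ if the same holds with $\varepsilon\|X\|_F$ on the right. Because these guarantees cover all codes, a code found by any algorithm in dimension $t$ has about the same cost on the original data. For $k$-means, $t$ can be logarithmic in $k$ (Makarychev et al., 2019). For $r\ge2$, we know of no bound better than the $O(k/\varepsilon^2)$ of Cohen et al. (2015), which ignores sparsity.

We determine how much sparsity helps. Up to factors polylogarithmic in $k/\varepsilon$, the optimal target dimension is $s_*/\varepsilon^2$, with $s_*$ given by Table 1.

| Guarantee | $r=2$ | $3\le r\le k$ |
|---|---|---|
| Relative error, arbitrary data | $k$ | $k$ |
| Relative error, $\sigma_i(X)^2\asymp i^{-\alpha}$ with $\alpha>1$ | $k^{1-1/\alpha}$ | $(rk^\alpha)^{1/(\alpha+1)}$ |
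| Additive error, arbitrary data | $1$ | $\sqrt{kr}$ |

*Table 1: The value of $s_*$. The previous upper bound is $k$ in every cell.*

Section 2 discusses earlier work. Section 3 describes the structural difference between two and three atoms per point. Our results are stated in Section 4, and Section 5 outlines their proofs, which are given in full in the appendices. Section 6 lists what remains open.

**Notation and assumptions.** Throughout, $1\le r\le k$ and $\varepsilon,\delta\in(0,1/4)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $|M|$ for the entrywise absolute value, and $\mathbf 1_v$ for a coordinate vector. The singular values of $X$ are $\sigma_1\ge\sigma_2\ge\cdots$, completed by zeros, and
$$
\tau_s=\sum_{i>s}\sigma_i^2 .
$$
A *Gaussian sketch of width $m$* is a matrix with $m$ columns and independent $\mathcal N(0,1/m)$ entries. Unless stated otherwise, $c$, $C$ and the constants hidden in $\lesssim$ are positive and absolute.

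## 2 Related work

### 2.1 Constrained low-rank approximation

Boutsidis et al. (2010) analysed random projections for $k$-means by viewing it as a constrained low-rank approximation problem. Cohen et al. (2015) proved that a Gaussian sketch of width $O((k+\log(1/\delta))/\varepsilon^2)$ preserves $\|(I-H)X\|_F$ within a factor $1\pm\varepsilon$, simultaneously for all orthogonal projections $H$ of rank at most $k$. This covers (1). Dexter et al. (2023) use such sketches in their approximation scheme for sparse dictionary learning.

### 2.2 Clustering with points and subspaces

Cohen et al. (2015) also obtained a $(9+\varepsilon)$-approximation for $k$-means in dimension $O(\log k/\varepsilon^2)$. Becchetti et al. (2019) and Makarychev et al. (2019) reached the factor $1+\varepsilon$, the latter with $O(\log(k/\varepsilon)/\varepsilon^2)$ dimensions. Kerber and Raghvendra (2015) and Charikar and Waingarten (2022) studied the fitting of subspaces. For instance, the latter preserve the optimal cost of fitting $k$ lines in dimension $O((k\log\log n+\log(1/\varepsilon))/\varepsilon^3)$.

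A dictionary defines a union of $\binom kr$ subspaces, so (1) is also a clustering problem. However, clustering results refit each subspace separately. In (1) the subspaces share their atoms, and a residual can depend on long chains of points from different clusters.

### 2.3 Lower bounds

An oblivious linear map that preserves all norms in an $s$-dimensional subspace of a large ambient space needs $\Omega(s/\varepsilon^2)$ dimensions (Nelson and Nguyen, 2014). We need a version that tolerates a constant fraction of distorted directions, and we prove it in Lemma 13.

## 3 Sparse codes and their projections

**Definition 1.** For a code $A$, let $H_A$ be the orthogonal projection onto its column space.

Thus $\operatorname{cost}(X,A)=\|(I-H_A)X\|_F$. Since $H_A$ has rank at most $k$,
$$
\operatorname{cost}(X,A)^2\ge\tau_k. \tag{2}
$$
The target dimension depends on which projections $H_A$ can be produced by sparse codes.

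### 3.1 Three atoms per point

Three-sparse codes can simulate an arbitrary projection on about $\sqrt k$ points.

**Proposition 2.** *Let $F\subset\mathbb R^h$ be a subspace of dimension at most $q$, with orthogonal projection $P_F$, and let $r\ge3$. There is a sequence of codes $A_L$, with $h+qh$ rows and using at most $h+qh/(r-2)$ atoms, such that for every matrix $X_0$ with $h$ rows,*
$$
\operatorname{cost}\left(\begin{pmatrix}X_0\\0\end{pmatrix},A_L\right)\longrightarrow\|P_FX_0\|_F .
$$
*For $r=2$ and $q=1$, the same holds with at most $h$ atoms.*

The proof, in Appendix B.1, uses the standard splitting of a linear equation into partial sums.

### 3.2 Two atoms per point

For a general projection $H$ of rank $k$, the norm of $|H|$ can be of order $\sqrt k$. Projections that come from two-sparse codes are much more concentrated.

**Proposition 3.** *If $r=2$, every code satisfies $\big\|\,|H_A|\,\big\|\le4\log(2k)+8$.*

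When $A$ is the incidence matrix of a weighted graph, this phenomenon is the localization of electrical flows. Schild et al. (2018) proved it with the bound $O(\log^2k)$. Gurel-Gurevich et al. (2026) obtained $O(\log k)$ through entropy dissipation along the heat flow. Appendix B.2 follows that approach, and adds a rescaling of the atoms to handle arbitrary real coefficients.

## 4 Main results

In Sections 4.1 and 4.2, $X$ is any fixed matrix, $G$ is a Gaussian sketch of width $t$, and $\Lambda=\log(kt/\delta)$.

### 4.1 The distortion for general sparsity

**Theorem 4.** *Let $s$ be an integer with $r\le s\le t/2$. With probability at least $1-\delta$, every code satisfies*
$$
|\operatorname{cost}(XG,A)-\operatorname{cost}(X,A)|\le\frac{C\Lambda^2}{\sqrt t}\Big(\sqrt s\,\operatorname{cost}(X,A)+\sqrt{kr}\,\sigma_{s+1}\Big).
$$

The first term pays for embedding the leading $s$ directions of the data. In the remaining directions, the codes behave like a family with $kr$ parameters, although they have $nr$ free coefficients. No incoherence, conditioning or bound on the coefficients is assumed.

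### 4.2 The distortion for two-sparse codes

**Theorem 5.** *Let $r=2$, and let $s$ be an integer with $1\le s\le t/2$. With probability at least $1-\delta$, every code satisfies*
$$
|\operatorname{cost}(XG,A)-\operatorname{cost}(X,A)|\le\frac{C\Lambda^{3/2}}{\sqrt t}\Big(\sqrt s\,\operatorname{cost}(X,A)+\sqrt{\tau_s}\Big).
$$

Here the number of atoms enters only through the logarithm.

### 4.3 Optimality

The next theorem applies to a prescribed spectrum and to any distribution of linear maps.

**Theorem 6.** *Let $64\le s\le k$. If $r=2$, set $\rho=1$. If $r\ge3$, assume $s\ge\sqrt{kr}$ and set $\rho=kr/s$. Fix a finite sequence of singular values and $K\ge1$ such that*
$$
\sigma_s>0,\qquad \tau_{\lfloor k/2\rfloor}\le K\rho\,\sigma_s^2 .
$$
*Let $\varepsilon\le c/K$, and let $d$ be large enough in terms of these parameters. Let $G$ be a random $d\times t$ matrix with any distribution. Suppose that for every $X$ with the given singular values, with probability at least $9/10$, all codes satisfy*
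$$
|\operatorname{cost}(XG,A)-\operatorname{cost}(X,A)|\le\varepsilon\big(\operatorname{cost}(X,A)+\sqrt\rho\,\sigma_s\big).
$$
*Then $t\ge cs/(K\varepsilon)^2$.*

Together, the three theorems give Table 1. In its second row, the assumption means that $c_1i^{-\alpha}\le\sigma_i^2\le c_2i^{-\alpha}$ for $i\le2k$, and constants may depend on $\alpha,c_1,c_2$.

**Corollary 7.** *Fix a cell of Table 1. A Gaussian sketch provides the corresponding guarantee with probability at least $1-\delta$ whenever*
$$
t\ge C\,\frac{s_*}{\varepsilon^2}\,\log^4\frac{k}{\varepsilon\delta}.
$$
*Conversely, let $k\ge C$, $\varepsilon\le c$, and let $d$ be large enough. Any distribution of $d\times t$ matrices that provides the guarantee with probability at least $9/10$ for each admissible $X$ has $t\ge cs_*/\varepsilon^2$.*

For example, with $\sigma_i^2\asymp i^{-2}$ and constant $r$ and $\varepsilon$, relative error takes about $k^{1/2}$ dimensions if $r=2$, and about $k^{2/3}$ if $r\ge3$. The upper bounds also hold under any further constraint on the codes.

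## 5 Sketch of the proofs

For a matrix $Z$ and a sketch $\Gamma$, define
$$
\Delta(Z,\Gamma)=\sup_A|\operatorname{cost}(Z\Gamma,A)-\operatorname{cost}(Z,A)|,
$$
where $A$ ranges over codes with as many rows as $Z$. Let $\Gamma_m$ denote a Gaussian sketch of width $m$. The upper bounds take three steps. We remove the leading directions, reduce the number of points, and then bound $\Delta$ for the reduced data.

### 5.1 Removing the leading directions

We split the spectrum into a head and a tail, as in Cohen et al. (2015), but at an index $s$ that can be much smaller than $k$.

**Lemma 8.** *Let $1\le s\le t/2$, and let $Z$ be $X$ minus a best rank-$s$ approximation. Suppose that $\mathbb P(\Delta(Z,\Gamma_m)>b/\sqrt m)\le\delta/3$ for $m\in\{s,t-s\}$. Then, with probability at least $1-\delta$, a Gaussian sketch $G$ of width $t$ satisfies, for all codes,*
$$
|\operatorname{cost}(XG,A)-\operatorname{cost}(X,A)|\lesssim\frac{\sqrt{s+\log(1/\delta)}\,\operatorname{cost}(X,A)+b}{\sqrt t}.
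$$

### 5.2 Reducing the number of points

Like Charikar and Waingarten (2022), we remove the dependence on $n$ with a sample that appears only in the analysis. Our sample need not be accurate for all codes at once. Points with a small norm but an influential code are kept, with their data replaced by zero.

**Lemma 9.** *Let $\|Z\|\le1$, $0<\|Z\|_F^2\le k$, and $N=\lceil(km/\delta)^{C}\rceil$. Suppose that $\mathbb P(\Delta(Z',\Gamma_m)>b)\le\delta/8$ for every matrix $Z'$ that has at most $N$ nonzero rows and satisfies $\|Z'\|\le2$ and $\|Z'\|_F=\|Z\|_F$. Then*
$$
\mathbb P\big(\Delta(Z,\Gamma_m)>b+2/\sqrt m\big)\le\delta .
$$

### 5.3 The distortion of the reduced data

**Proposition 10.** *Let $Z$ have at most $N$ nonzero rows and any number of zero rows, and let $\lambda=\log(kmN/\delta)$. Each of the following holds with probability at least $1-\delta$.*

1. *If $\|Z\|\le2$ and $\|Z\|_F^2\le k$, then $\Delta(Z,\Gamma_m)\lesssim\lambda^2\sqrt{kr/m}$.*
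2. *If $r=2$, then $\Delta(Z,\Gamma_m)\lesssim\lambda^{3/2}\|Z\|_F/\sqrt m$.*

Part 2 follows from Proposition 3. For part 1, rotation invariance lets us assume that $Z$ has $d\le N$ columns. Define the residual matrix
$$
R(Z,A)=Z^\top(I-H_A)Z,
$$
so that
$$
\operatorname{cost}(Z\Gamma,A)^2-\operatorname{cost}(Z,A)^2=\langle R(Z,A),\Gamma\Gamma^\top-I\rangle. \tag{3}
$$
Let $\mathcal R_\ell$ be the set of matrices $R(\tilde Z,\tilde A)$ of norm at most $5$, where $\tilde Z$ has $\ell$ rows, each a real multiple of a row of $Z$, and $\tilde A$ is a code with $\ell$ rows. These sets contain $0$ and increase with $\ell$. The next two lemmas, stated in the setting of part 1, show that they are small and that they approximate every residual matrix.

**Lemma 11.** *For $\ell\ge k$ and $0<\gamma<1$, the set $\mathcal R_\ell$ has a $\gamma$-net in Frobenius norm of cardinality at most $(2kN/\gamma)^{C\ell r}$.*

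**Lemma 12.** *Let $\ell_j=4^j\lceil Ck\lambda\rceil$ for $j\geq0$. Fix a code $A$ and any matrix $\Gamma$ with $d$ rows. Write $R=R(Z,A)$, $y=\operatorname{cost}(Z,A)$ and $y'=\operatorname{cost}(Z\Gamma,A)$. There is $R_j\in\mathcal R_{\ell_j}$ such that*
$$
\|R_j-R\|\le2^{-j-1},\qquad\|R_j-R\|_F\le2^{-j-1}y,\qquad|\langle R_j-R,\Gamma\Gamma^\top-I\rangle|\le2^{-j-1}(y^2+y'^2).
$$

We bound (3) by chaining along $R_0,R_1,\dots$. Chaining through random sparse approximations is familiar from restricted isometry estimates (Rudelson and Vershynin, 2008). Here the objects being sparsified are least-squares problems.

### 5.4 The lower bound

We spend half of the atoms on fitting the largest data points exactly, and the other half on the construction of Proposition 2. Preserving all the resulting costs forces $G$ to be nearly isometric on most of a random subspace of dimension proportional to $s$. The following lemma then concludes.

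**Lemma 13.** *Let $\Xi$ be an $8\ell\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, where $d\ge8\ell$, and let $G$ be an independent random $d\times t$ matrix. Suppose that, with probability at least $4/5$,*
$$
\Xi GG^\top\Xi^\top=I+E_0+E_1,\qquad\|E_0\|\le\eta\le\tfrac12,\qquad\operatorname{rank}E_1\le\ell .
$$
*Then $t\ge c\ell/\eta^2$.*

## 6 Conclusion

Logarithmic dimension reduction with relative error does not extend from $k$-means to sparse dictionary learning. Sparsity nevertheless gives a polynomial saving for additive error, and for relative error under polynomial spectral decay. The size of the saving changes between two and three atoms per point.

Two questions remain open. The first is the exact power of the logarithm. The second concerns preserving only the optimal value of (1), since our lower bounds use the guarantee for all codes. For relative error on arbitrary data, this relaxation still requires $t>k$. Indeed, $k+1$ independent points have positive optimal cost, while any $k+1$ dependent points have a two-sparse code of cost zero (Appendix B.1). We do not know whether the relaxation helps in the other two rows of Table 1.

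## Appendix A. Technical results from the literature

### A.1 Gaussian matrices

**(G1)** (Davidson and Szarek, 2001.) Let $a\le b$. With probability at least $1-2e^{-u^2/2}$, the $a$ singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+u$ of $\sqrt b$.

**(G2)** (Bernstein's inequality after diagonalization; Vershynin, 2018, Section 2.8.) For a fixed symmetric $M$, with probability at least $1-2e^{-u}$,
$$
|\langle M,\Gamma_m\Gamma_m^\top-I\rangle|\lesssim\|M\|_F\sqrt{u/m}+\|M\|u/m .
$$

**(G3)** (Matrix deviation inequality; Liaw et al., 2017.) Let $T$ be the symmetric convex hull of at most $N$ unit row vectors. Its Gaussian width is $O(\sqrt{\log 2N})$, so with probability at least $1-\delta$,
$$
\sup_{z\in T}\big|\|z\Gamma_m\|-\|z\|\big|\lesssim\sqrt{\log(N/\delta)/m}.
$$

### A.2 Row sampling

A *sampling matrix* with $\ell$ rows and law $\pi$ has independent rows, each equal to $\mathbf 1_i/\sqrt{\ell\pi_i}$ with probability $\pi_i$. Let $S$ be such a matrix. Let $U,V$ have rows $u_i,v_i$ that vanish when $\pi_i=0$. A direct variance computation gives
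$$
\mathbb E\|U^\top S^\top SV-U^\top V\|_F^2\le\frac1\ell\sum_i\frac{\|u_i\|^2\|v_i\|^2}{\pi_i},\qquad
\mathbb E\big(\|SV\|_F^2-\|V\|_F^2\big)^2\le\frac1\ell\sum_i\frac{\|v_i\|^4}{\pi_i}, \tag{4}
$$
where terms with $\pi_i=0$ are omitted. If $V$ has $p$ columns and $\|v_i\|^2\le B\pi_i$, the matrix Bernstein inequality (Tropp, 2015, Section 6.2) gives
$$
\mathbb E\|V^\top S^\top SV-V^\top V\|\lesssim\|V\|\sqrt{\frac{B\log 2p}{\ell}}+\frac{B\log 2p}{\ell}. \tag{5}
$$

### A.3 Sign patterns

A family of $p\geq1$ real polynomials of degree at most $g\ge1$ in $v$ variables realizes at most $(8egp)^v$ sign vectors in $\{-,0,+\}^p$ (Warren, 1968; Goldberg and Jerrum, 1995).

## Appendix B. Proofs

### B.1 Proof of Proposition 2

Let $r\ge3$. Give the $i$-th row of $X_0$ its own atom $D_i$, with coefficient one. For each vector $f$ in a basis of $F$, we impose $\sum_if_iD_i=0$ as follows. Split $\{1,\dots,h\}$ into $b=\lceil h/(r-2)\rceil$ groups $J_1,\dots,J_b$ of size at most $r-2$. Introduce new atoms $P_1,\dots,P_{b-1}$, set $P_0=P_b=0$, and write
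$$
P_l-P_{l-1}-\sum_{i\in J_l}f_iD_i=0,\qquad l=1,\dots,b .
$$
Each equation involves at most $r$ atoms. In total there are at most $qh$ equations and $qh/(r-2)$ new atoms. Use the coefficients of each equation, multiplied by $L$, as the code of a zero data row. Unused rows get the zero code.

Let $M$ be the matrix of these equations. The squared cost is the minimum over dictionaries $D$ of
$$
\|X_0-(D_i)_{i\le h}\|_F^2+L^2\|MD\|_F^2 .
$$
A minimizer has $\|MD\|_F\le\|X_0\|_F/L$, so it lies within $O(1/L)$ of a solution of $MD=0$. The cost thus converges to the constrained minimum, which is $\|P_FX_0\|_F$.

Let $r=2$. If $F=\{0\}$, give each row its own atom. If $F$ is spanned by a vector $f$ with no zero coordinate, give row $i$ the code $(\mathbf 1_i-\mathbf 1_{i-1})/f_i\in\mathbb R^{h-1}$, with $\mathbf 1_0=\mathbf 1_h=0$. This matrix has rank $h-1$ and is annihilated by $f^\top$, so its column space is $F^\perp$. Every line is a limit of such lines. ∎

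If $k+1$ points satisfy a nontrivial linear relation $f$, apply the last construction on the support of $f$ and give every other point its own atom. This is the code of cost zero mentioned in Section 6.

### B.2 Proof of Proposition 3

**Signs.** Build a $2n\times2k$ matrix $\hat A$ by replacing each row $e$ of $A$, say $a\mathbf 1_u+b\mathbf 1_v$, with the two rows
$$
|a|\,\mathbf 1_{(u,\pm\operatorname{sgn}a)}-|b|\,\mathbf 1_{(v,\mp\operatorname{sgn}b)},
$$
indexed by $(e,\pm)$. This matrix commutes with the exchange of $+$ and $-$, and it acts as $A$ on vectors that are odd under this exchange. Hence
$$
(H_A)_{ef}=(H_{\hat A})_{(e,+),(f,+)}-(H_{\hat A})_{(e,+),(f,-)} .
$$
Testing $|H_{\hat A}|$ on vectors $(w,w)/\sqrt2$ with $w\geq0$ gives $\||H_A|\|\le\||H_{\hat A}|\|$.

Deleting redundant columns, deleting zero rows and changing the signs of rows do not alter this norm. We may thus assume that $A$ has full column rank, at most $2k$ columns, and rows $a_e\mathbf 1_{u_e}-b_e\mathbf 1_{v_e}$ with $a_e>0$ and $b_e\ge0$. When $b_e=0$, we set $v_e=u_e$. By continuity, it suffices to bound $w^\top|H_A|w$ for a unit vector $w$ with positive entries.

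**Rescaling.** Define a positive probability vector on the columns by
$$
\pi=\tfrac12\sum_ew_e^2(\mathbf 1_{u_e}+\mathbf 1_{v_e}),\qquad \Pi=\operatorname{diag}(\pi).
$$
Gram matrices of two-sparse rows can be scaled to be diagonally dominant (Boman et al., 2005). We need a scaling adapted to $\pi$. Since $A$ has full column rank, the function $\frac12\|A\phi\|^2-\sum_v\pi_v\log\phi_v$ has a minimizer in the open positive orthant. Rescale the columns so that this minimizer is the all-ones vector $\mathbb 1$. This leaves $H_A$ unchanged, and stationarity reads $A^\top A\mathbb 1=\pi$. Consequently,
$$
A^\top A=L+\Pi,\qquad\sum_e(a_e-b_e)^2=\|A\mathbb 1\|^2=1, \tag{6}
$$
where $L$ is the Laplacian of the graph with conductances $a_eb_e$.

**Heat flow.** Let $K_\theta=\exp(-\theta\Pi^{-1}L)\Pi^{-1}$. This matrix is symmetric and entrywise nonnegative, with $K_\theta\pi=\mathbb 1$ and $K_{2\theta}=K_\theta\Pi K_\theta$. By (6), $(A^\top A)^{-1}=2\int_0^\infty e^{-2\theta}K_{2\theta}\,d\theta$. Writing $p^{x,\theta}$ for column $x$ of $K_\theta$, we obtain
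$$
w^\top|H_A|w\le2\int_0^\infty e^{-2\theta}\sum_x\pi_x\Big(\sum_ew_e|(Ap^{x,\theta})_e|\Big)^2d\theta. \tag{7}
$$
Fix $p=p^{x,\theta}$, and abbreviate $u=u_e$, $v=v_e$. We have $\sum_ew_e^2(p_u+p_v)=2$ and
$$
|(Ap)_e|\le\sqrt{a_eb_e}\,|p_u-p_v|+|a_e-b_e|(p_u+p_v).
$$
The Cauchy–Schwarz inequality and the bound $(y-z)^2/(y+z)\le\frac12(y-z)\log(y/z)$ give
$$
\Big(\sum_ew_e|(Ap)_e|\Big)^2\le2\sum_e\frac{(Ap)_e^2}{p_u+p_v}\le2\mathcal I(p)+4\sum_e(a_e-b_e)^2(p_u+p_v), \tag{8}
$$
where $\mathcal I(p)=\sum_ea_eb_e(p_u-p_v)\log(p_u/p_v)$. Terms with $p_u=p_v=0$ are omitted, as are terms of $\mathcal I$ with zero conductance. The remaining terms are finite for $\theta>0$, because $p$ is positive exactly on the connected component of $x$.

The entropy $\sum_v\pi_vp_v\log p_v$ is nonnegative, equals $\log(1/\pi_x)$ at $\theta=0$, and has derivative $-\mathcal I(p)$. The first term of (8) therefore contributes at most $4\sum_x\pi_x\log(1/\pi_x)\le4\log(2k)$ to (7). Since $\sum_x\pi_xp^{x,\theta}=\mathbb 1$, the second term contributes $8$, by (6). ∎

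### B.3 Proof of Lemma 8

Pad $X$ with zero columns if $d<s$. Let $V$ contain the leading $s$ right singular vectors, so that $Z=X(I-VV^\top)$. The matrices $G_1=V^\top G$ and $ZG$ are independent. Let $W$ and $W_\perp$ be orthonormal bases of the row space of $G_1$ and of its complement. Conditionally on $G_1$, the matrices $ZGW$ and $ZGW_\perp$ have the laws of $\sqrt{s/t}\,Z\Gamma_s$ and $\sqrt{(t-s)/t}\,Z\Gamma_{t-s}$.

For a code $A$, put $Y_1=(I-H_A)XV$ and $Y=(I-H_A)Z$. Then
$$
\operatorname{cost}(X,A)^2=\|Y_1\|_F^2+\|Y\|_F^2,\qquad
\operatorname{cost}(XG,A)^2=\|Y_1G_1W+YGW\|_F^2+\|YGW_\perp\|_F^2 .
$$
By (G1) and the hypothesis, with probability at least $1-\delta$, all codes satisfy
$$
\begin{aligned}
\big|\|Y_1G_1W\|_F-\|Y_1\|_F\big|&\lesssim\sqrt{(s+\log(1/\delta))/t}\;\|Y_1\|_F,\\
\|YGW\|_F&\le\sqrt{s/t}\,\|Y\|_F+b/\sqrt t,\\
\big|\|YGW_\perp\|_F-\|Y\|_F\big|&\le(s/t)\|Y\|_F+b/\sqrt t .
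\end{aligned}
$$
The triangle inequality in $\mathbb R^2$ concludes. ∎

### B.4 Proof of Lemma 9

Let $M=km/\delta$, let $z_i$ be the rows of $Z$, and let $\mu_i=\|z_i\|^2/\|Z\|_F^2$. Let $S$ be a sampling matrix with $N$ rows and law $\mu$, independent of $\Gamma=\Gamma_m$. Let $Z'$ consist of $SZ$ followed by $n$ zero rows. Note that $\|Z'\|_F=\|Z\|_F$.

**Choice of $\Gamma$.** By the hypothesis, Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$ over $\Gamma$,
$$
\mathbb P_S\big(\|Z'\|\le2\text{ and }\Delta(Z',\Gamma)>b\big)\le\tfrac14. \tag{9}
$$
Since $\mathbb E\|z_i\Gamma\|^4\le3\|z_i\|^4$, with probability at least $1-\delta/2$ we also have
$$
\sum_i\|z_iT\|^4/\mu_i\le6M^2\qquad\text{for }T\in\{I,\Gamma\}. \tag{10}
$$
Fix $\Gamma$ satisfying (9) and (10). By Cauchy–Schwarz, every set $B$ of indices then satisfies
$$
\sum_{i\in B}\|z_iT\|^2\le3M\sqrt{\mu(B)}. \tag{11}
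$$

**Transfer of a code.** Fix any code $A$. Let $U$, with rows $u_i$, be an orthonormal basis of its column space. Put $\theta=N^{-2/3}$ and $B=\{i:\mu_i<\theta\|u_i\|^2\}$, so that $\mu(B)\le\theta k$. Let $P_B$ be the coordinate projection on $B$, and define
$$
A'=\begin{pmatrix}S(I-P_B)A\\P_BA\end{pmatrix},\qquad U'=\begin{pmatrix}S(I-P_B)U\\P_BU\end{pmatrix},\qquad Q=U'^\top U' .
$$
Then $A'$ is a code with the same column space as $U'$. From (4), (10) and (11), for $T\in\{I,\Gamma\}$,
$$
\begin{aligned}
\mathbb E\|Q-I\|_F^2&\le k/(\theta N),\\
\mathbb E\|Z'^\top Z'-Z^\top Z\|_F^2&\le k^2/N,\\
\mathbb E\big(\|Z'T\|_F^2-\|ZT\|_F^2\big)^2&\le6M^2/N,\\
\mathbb E\|U'^\top Z'T-U^\top ZT\|_F^2&\le3M/(\theta N)+3M\sqrt{\theta k}.
\end{aligned}
$$
In the last line, the first term bounds the variance and the second bounds the squared bias $\|U^\top P_BZT\|_F^2$.

Each of these six expectations is at most $6M^2N^{-1/3}$. With probability at least $1/2$ over $S$, all six deviations are therefore at most $\zeta=9MN^{-1/6}$. Take the exponent in the definition of $N$ large enough. Then $\zeta\le1/2$, so $\|Z'\|\le2$ and $Q$ is invertible. Moreover,
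$$
\operatorname{cost}(Z'T,A')^2=\|Z'T\|_F^2-\|Q^{-1/2}U'^\top Z'T\|_F^2
$$
differs from $\operatorname{cost}(ZT,A)^2=\|ZT\|_F^2-\|U^\top ZT\|_F^2$ by $O(M\zeta)\le1/m$. The two costs thus differ by at most $1/\sqrt m$.

By (9), some $S$ has these properties and also satisfies $\Delta(Z',\Gamma)\le b$. Hence $|\operatorname{cost}(Z\Gamma,A)-\operatorname{cost}(Z,A)|\le b+2/\sqrt m$. Since $A$ was chosen after $\Gamma$, this holds for all codes. ∎

### B.5 Proof of Lemma 11

Fix the nonzero rows of $Z$ used in $\tilde Z$, allowing zero multipliers. Fix also $r$ admissible positions in each row of $\tilde A$, and a set of columns of $\tilde A$ that is to form a basis of its column space. There are at most $N^\ell k^{r\ell}2^k$ such choices. For each, $\ell(r+1)$ real parameters remain, namely the multipliers and the coefficients.

Let $B$ be the matrix of the chosen columns, and let $\tilde z^{a}$ denote column $a$ of $\tilde Z$. By the Schur complement formula,
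$$
R(\tilde Z,\tilde A)_{ab}=\frac{\det\big([B\ \tilde z^{a}]^\top[B\ \tilde z^{b}]\big)}{\det(B^\top B)} .
$$
The numerator and the positive denominator are polynomials of degree at most $2k+2$ in the parameters.

Compare each of the $d^2$ entries with each point of a grid of $[-5,5]$ with spacing at most $\gamma/d$. These comparisons are the signs of $O(d^3/\gamma)$ polynomials. Two matrices of $\mathcal R_\ell$ with the same signs differ by at most $\gamma$ in Frobenius norm. Keep one matrix for each sign vector. Appendix A.3, together with $d\le N$ and $k\le\ell$, gives the stated cardinality. ∎

### B.6 Proof of Lemma 12

Let $U$ be an orthonormal basis of the column space of $A$, and let $Y=(I-H_A)Z$. Then $U^\top Y=0$, $R=Y^\top Y$, $\|Y\|\le2$ and $y^2\le k$.

Let $\pi$ be the average of the three distributions proportional to the squared row norms of $U$, $Y$ and $Y\Gamma$. If one of these matrices vanishes, use the uniform distribution in its place. Let $S$ be a sampling matrix with $\ell=\ell_j$ rows and law $\pi$. Put
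$$
Q=U^\top S^\top SU,\qquad W=U^\top S^\top SY,\qquad\vartheta=\sqrt{k\lambda/\ell}.
$$
Apply (5) to $V=[U\ Y]$, with $B=6k$. It shows that $\|Q-I\|$, $\|W\|$ and $\|Y^\top S^\top SY-R\|$ have expectation $O(\vartheta)$. By (4), for $T\in\{I,\Gamma\}$,
$$
\begin{aligned}
\mathbb E\|Y^\top S^\top SY-R\|_F^2&\le3ky^2/\ell,\\
\mathbb E\|WT\|_F^2&\le3k\|YT\|_F^2/\ell,\\
\mathbb E\big(\|SYT\|_F^2-\|YT\|_F^2\big)^2&\le3\|YT\|_F^4/\ell .
\end{aligned}
$$
By Markov's inequality, some $S$ satisfies all these bounds up to an absolute constant. If the constant in $\ell_j$ is large enough, then $\|Q^{-1}\|\le2$.

The columns of $SZ-SY$ lie in the column space of $SA$, which is that of $SU$. Therefore
$$
R_j:=R(SZ,SA)=Y^\top S^\top SY-W^\top Q^{-1}W .
$$
It follows that
$$
\|R_j-R\|\lesssim\vartheta,\qquad\|R_j-R\|_F\lesssim\vartheta y,\qquad|\langle R_j-R,TT^\top\rangle|\lesssim\vartheta\|YT\|_F^2 .
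$$
A large enough constant in $\ell_j$ gives the three claimed inequalities. Finally $\|R_j\|\le4+\frac12$, so $R_j\in\mathcal R_{\ell_j}$. ∎

### B.7 Proof of Proposition 10

**Part 1.** Write $\Gamma=\Gamma_m$, $E=\Gamma\Gamma^\top-I$ and $\beta=\lambda\sqrt{kr/m}$. For $0\le j\le\lceil\log_2m\rceil$, take the net of $\mathcal R_{\ell_j}$ given by Lemma 11, with $\gamma=(\delta/(mN))^2$. The logarithm of its size is $O(\ell_jr\lambda)$.

Apply (G2), with $u=C\ell_jr\lambda$, to all differences of two points of this net. Note that $u/m\lesssim4^j\beta^2$. The failure probability, summed over pairs and over $j$, is at most $\delta/2$. Also $\mathbb E\|E\|_F^2\le2N^2$, so $\|E\|_F\le2N/\sqrt\delta$ with probability at least $1-\delta/2$. On these events, rounding to the net costs $O(\gamma(\|E\|_F+2^j\beta+4^j\beta^2))=O(\beta^2)$. Thus, for every such $j$ and all $M,M'\in\mathcal R_{\ell_j}$,
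$$
|\langle M-M',E\rangle|\lesssim2^j\beta\|M-M'\|_F+4^j\beta^2\|M-M'\|+\beta^2. \tag{12}
$$

Fix $\Gamma$ satisfying (12) and any code $A$. Take $R$, $y$, $y'$ and $R_j$ from Lemma 12. The $R_j$ depend on $\Gamma$, which is allowed because (12) is uniform. Let $J\geq0$ be the least integer with $2^J\beta\ge y$. Since $y\le\sqrt k$, we have $J\le\lceil\log_2m\rceil$.

As $\|R\|_F\le2y$, we have $\|R_0\|_F\le3y$. Inequality (12) and Lemma 12 give
$$
|\langle R_0,E\rangle|\lesssim\beta y+\beta^2,\qquad|\langle R_j-R_{j-1},E\rangle|\lesssim\beta y+2^j\beta^2\lesssim\beta y\quad(1\le j\le J),
$$
where the last step uses the minimality of $J$. The remainder satisfies
$$
|\langle R-R_J,E\rangle|\le2^{-J-1}\big(2y^2+|y'^2-y^2|\big)\le\beta y+\tfrac12|y'^2-y^2| .
$$
Summing and using (3), we get $|y'^2-y^2|\lesssim\lambda(\beta y+\beta^2)$. If $y\ge\beta$, divide by $y+y'\ge y$. If $y<\beta$, use $|y'-y|^2\le|y'^2-y^2|$. In both cases $|y'-y|\lesssim\lambda\beta$.

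**Part 2.** Apply (G3) to the symmetric convex hull $T$ of the normalized nonzero rows of $Z$. Let $w$ be the vector of row norms of $Z$. For any code $A$, row $i$ of $(I-H_A)Z$ belongs to $\nu_iT$, where $\nu=|I-H_A|\,w$. Multiplication by $\Gamma$ thus changes its norm by $O(\nu_i\sqrt{\lambda/m})$. Proposition 3 gives $\|\nu\|\lesssim\lambda\|Z\|_F$, and the triangle inequality concludes. ∎

### B.8 Proofs of Theorems 4 and 5

Let $Z$ be as in Lemma 8. If $Z=0$, that lemma applies with $b=0$, so assume $Z\ne0$.

For Theorem 4, put $\sigma^2=\sigma_{s+1}^2+\tau_k/k$. Then $\|Z\|\le\sigma$ and $\|Z\|_F^2\le k\sigma^2$. Apply Lemma 9 and part 1 of Proposition 10 to $Z/\sigma$, with $\delta$ divided by a constant. For $m\le t$ we have $\lambda\lesssim\Lambda$. The hypothesis of Lemma 8 therefore holds with $b=C\Lambda^2\sqrt{kr}\,\sigma$. By (2) and $r\le s$,
$$
\sqrt{kr}\,\sigma\le\sqrt{kr}\,\sigma_{s+1}+\sqrt s\,\operatorname{cost}(X,A),
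$$
which proves Theorem 4.

For Theorem 5, apply Lemma 9 and part 2 of Proposition 10 to $Z/\|Z\|_F$. The hypothesis of Lemma 8 then holds with $b=C\Lambda^{3/2}\sqrt{\tau_s}$. ∎

### B.9 Proof of Lemma 13

Split $\Xi$ into blocks $\Xi_1,\Xi_2$ of $4\ell$ rows each. Let $M=\Xi_1GG^\top$, let $V$ contain the leading $2\ell$ right singular vectors of $M$, and let $P$ be the projection onto the column space of $G$. Each of the following holds with probability at least $9/10$.

- We have $\|P\Xi_1^\top\|_F^2\le40\ell t/d$, by Markov's inequality. This implies $\sigma_{\ell+1}(P\Xi_1^\top)\le\sqrt{40t/d}$.
- We have $\sigma_{2\ell}(V^\top\Xi_2^\top)\ge c\sqrt{\ell/d}$. Indeed, $V$ is independent of $\Xi_2$, so $\sqrt d\,V^\top\Xi_2^\top$ is a $2\ell\times4\ell$ standard Gaussian matrix. Use (G1) for large $\ell$, and almost sure full rank for the finitely many remaining values.

Choose an outcome on which both hold together with the hypothesis. The diagonal block $M\Xi_1^\top$ and the off-diagonal block $M\Xi_2^\top$ of $\Xi GG^\top\Xi^\top$ satisfy
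$$
\sigma_{3\ell}(M\Xi_1^\top)\ge\tfrac12,\qquad\sigma_{2\ell}(M\Xi_2^\top)\le\eta .
$$
Since $M=MP$, Weyl's product inequality gives $\frac12\le\sigma_{2\ell}(M)\,\sigma_{\ell+1}(P\Xi_1^\top)$. Hence $\sigma_{2\ell}(M)\gtrsim\sqrt{d/t}$, and
$$
\eta\ge\sigma_{2\ell}(M\Xi_2^\top)\ge\sigma_{2\ell}(M)\,\sigma_{2\ell}(V^\top\Xi_2^\top)\gtrsim\sqrt{\ell/t}. \qquad∎
$$

### B.10 Proof of Theorem 6

Normalize $\sigma_s=1$. Put $\ell=\lfloor s/64\rfloor$, $h=8\ell$ and $q=\lceil\rho/128\rceil$. Since $\rho\le s$ and $s\ge64$, we have $q\le\ell$.

**The data.** Draw $\Xi$ as in Lemma 13, and let $O=(\Xi\Xi^\top)^{-1/2}\Xi$. Extend its rows $o_1,\dots,o_h$, independently of $G$, to an orthonormal family with one vector for each nonzero singular value. Let $X$ have three groups of rows:

1. the rows $o_1,\dots,o_h$, followed by $qh$ zero rows;
2. the rows $\sqrt{\sigma_i^2-1}\,o_i$ for $i\le h$, and $\sigma_io_i$ for $h<i\le\lfloor k/2\rfloor$;
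3. the rows $\sigma_io_i$ for $i>\lfloor k/2\rfloor$.

Rows with $\sigma_i=0$ are omitted. The matrix $X$ has the prescribed singular values.

**The codes.** Give each row of the second group its own atom, and each row of the third group the zero code. On the first group, use Proposition 2 with a subspace $F\subset\mathbb R^h$ of dimension at most $q$. For $r=2$, this takes at most $h\le k/8$ further atoms. For $r\ge3$, it takes at most
$$
h+\frac{qh}{r-2}\le\frac s4+\frac{3k}{1024}\le\frac k2 .
$$
In the limit, the squared costs before and after projection are
$$
\tau_{\lfloor k/2\rfloor}+\dim F\qquad\text{and}\qquad\tau'+\|P_FOG\|_F^2,
$$
where $\tau'$ does not depend on $F$. The first quantity is $O(Kq)$, and $\rho\le128q$. On the event in the hypothesis, the two quantities therefore differ by $O(K\varepsilon q)$, for every $F$.

**Conclusion.** Let $E=OGG^\top O^\top-I$. Subtracting the case $F=\{0\}$ gives
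$$
|\langle P_F,E\rangle|\lesssim K\varepsilon q\qquad\text{whenever }\dim F\le q .
$$
Apply this separately to the positive and the negative eigenvalues among the $q$ largest in absolute value. It yields $\sigma_q(E)\lesssim K\varepsilon$. So $E$ is the sum of a matrix of norm $O(K\varepsilon)$ and a matrix of rank at most $\ell$.

For $d$ large enough, $\|\Xi\Xi^\top-I\|\le\varepsilon$ with probability at least $9/10$. Since
$$
\Xi GG^\top\Xi^\top=(\Xi\Xi^\top)^{1/2}(I+E)(\Xi\Xi^\top)^{1/2},
$$
the hypothesis of Lemma 13 holds with $\eta=CK\varepsilon\le1/2$. Hence $t\gtrsim s/(K\varepsilon)^2$. ∎

### B.11 Proof of Corollary 7

**Upper bounds.** In each case we choose $s=O(s_*)$ such that the bracket in Theorem 4 or 5 is $O(\sqrt s)$ times $\operatorname{cost}(X,A)$ for relative error, or $O(\sqrt s)$ times $\|X\|_F$ for additive error. The stated width then suffices.

- *First row.* Take $s=2k$ in Theorem 4. Then $k\sigma_{s+1}^2\le\tau_k$, and (2) applies. This case is due to Cohen et al. (2015), without the logarithmic factor.
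- *Second row.* Here $\tau_k\ge k\sigma_{2k}^2\gtrsim k^{1-\alpha}$. For $r\ge3$, take $s=\lceil(rk^\alpha)^{1/(\alpha+1)}\rceil$, so that $kr\sigma_{s+1}^2\lesssim sk^{1-\alpha}\lesssim s\tau_k$. For $r=2$, take $s=\lceil k^{1-1/\alpha}\rceil$, so that $\tau_s\lesssim s^{1-\alpha}+\tau_k\lesssim s\tau_k$. Conclude with (2).
- *Third row.* For $r\ge3$, take $s=\lceil\sqrt{kr}\rceil$ and use $\sigma_{s+1}^2\le\|X\|_F^2/s$. For $r=2$, take $s=1$.

**Lower bounds.** In each case Theorem 6 applies with $K=O(1)$.

- *First row.* Two-sparse codes are $r$-sparse, so we may take $r=2$. Use $s=\lfloor k/2\rfloor$ and a spectrum of $s$ ones.
- *Second row.* Use $\sigma_i^2=c_1i^{-\alpha}$ for $i\le2k$, and the same $s$ as in the upper bound. Then $\rho\sigma_s^2\asymp k^{1-\alpha}\asymp\tau_{\lfloor k/2\rfloor}$. For $r\ge3$, we have $\sqrt{kr}\le s\le k$ because $\alpha>1$ and $r\le k$.
- *Third row.* Use a spectrum of $s$ ones, with $s=\lceil\sqrt{kr}\rceil$ for $r\ge3$ and $s=64$ for $r=2$. Then $\tau_{\lfloor k/2\rfloor}\le\|X\|_F^2\lesssim\rho$, so additive error $\varepsilon$ implies the hypothesis of Theorem 6 with $O(\varepsilon)$ in place of $\varepsilon$. ∎
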